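# Exact Limits of Variable Selection across Populations and Many Responses with Unknown Residual Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which predictors can be selected in sparse multivariate regression across several populations, when the number of responses is proportional to the sample sizes and the predictors explain a nonvanishing share of each response. The residual covariance matrices are unknown and have uniformly distributed eigenvectors. They cannot in general be estimated consistently, and undetected predictors act as additional noise. The answer is the minimizer of an explicit set function. Each population enters through an integral of Marchenko–Pastur laws, and each selected predictor is charged once, however it is shared among populations and responses. Almost all predictors outside the minimizing set are recovered by a mean-field variational posterior followed by a check on a vanishing fraction of the sample. This procedure knows neither the sharing pattern nor the covariance spectra. No list of comparable length contains a positive fraction of the other active predictors. Joint analysis of correlated responses strictly enlarges the region of recovery, even with disjoint supports and more responses than observations. We also give a polynomial-time algorithm, identify what it recovers, and show that it is optimal whenever a fixed-point equation has a unique solution.

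## 1 Introduction

When the same predictors are examined for many responses in several populations, the separate regressions can inform one another in two ways. They may have active predictors in common, and their residuals may be correlated. The basic question is how much these two kinds of dependence are worth for variable selection when neither is known in advance.

Yang et al. (2026) exploit both through a spike-and-slab model with shared inclusion probabilities and population-specific covariance matrices, and they prove selection consistency of the global variational optimum. Their theory keeps the number $q$ of responses and the number of active coefficients bounded. With $m$ predictors and $n$ observations, it requires squared effects that exceed $(\log m)/n$ by a diverging factor. Separate analyses are already consistent under these conditions, so the theory does not measure the benefit of sharing. Their simulations hold heritability fixed and give each predictor one response per population. The larger gain in those experiments comes from treating the responses jointly.

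Exact thresholds at fixed heritability are known in simpler models. For one response with $s$ equal effects of total variance $v$ and noise variance $\sigma^2$, recovery changes from nothing to everything at
$$
s\log(m/s)=\tfrac n2\log(1+v/\sigma^2) \tag{1}
$$
(Gamarnik and Zadik, 2022; Reeves et al., 2021). Scarlett and Cevher (2017) give general information-theoretic conditions, and Jin and Rao (2013) treat a fixed number of responses with white noise. Thresholds for the group lasso quantify the value of common supports and show no gain for disjoint ones (Obozinski et al., 2011; Wang et al., 2013). Lim and Kolar (2026) study transfer between populations for multi-output regression.

The use of residual correlation goes back to Zellner (1962). Its high-dimensional versions estimate the covariance and then whiten (Rothman et al., 2010; Chen and Banerjee, 2017; Perrot-Dockès et al., 2018). If $q$ is proportional to $n$ and the covariance is unstructured, accurate whitening is impossible. Nonlinear shrinkage still helps (Ledoit and Péché, 2011), and optimal shrinkage rules for testing a mean are available (Robinson et al., 2021; Robinson and Latimer, 2025). Those results concern a single signal and a restricted class of tests.

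In this paper, each of $q\asymp n$ responses has of order $n/\log m$ active predictors. The signal is then a full-rank matrix as large as the noise, and the covariance can only be learned together with the support. In the simplest case, where all active predictors are of one kind, we show that (1) is replaced by
$$
\frac Nq\log m=\sum_{k=1}^K n_k\,\mathcal C_k(v_k). \tag{2}
$$
Here $N$ is the number of distinct active predictors, $v_k$ is the variance per response that they explain in population $k$, and $\mathcal C_k$ is an explicit function of the residual spectrum. Theorems 1 and 2 give the general result for any finite mixture of effect sizes and sharing patterns, with population-specific linkage disequilibrium. Theorem 3 treats a polynomial-time algorithm. To our knowledge, no exact selection limit has been published for this regime.

Several ideas in the proofs come from earlier work. Splitting the support into a found and a missed part is standard in the information-theoretic literature above. The evidence bound follows Barron (1988), the passage to the variational posterior follows Zhang and Gao (2020) and Ray and Szabó (2022), and the reduction to symmetric sets uses the extension of Lovász (1983). The derivative of $\mathcal C_k$ is, up to a factor, a rectangular free Fisher information (Voiculescu, 1993; Benaych-Georges, 2009). Such quantities also govern matrix denoising (Maillard et al., 2022; Troiani et al., 2022). The algorithm combines successive decoding (Joseph and Barron, 2014) with score matching (Hyvärinen, 2005).

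## 2 Model and Variational Inference

### 2.1 Model and prior specifications

For population $k=1,\dots,K$, we observe
$$
Y_k=X_kB_k+E_k,
$$
where $X_k$ is $n_k\times m$, $B_k$ is $m\times q$, and the rows of $E_k$ are independent $N(0,\Sigma_k)$. We write $X_{ki}$ for column $i$ of $X_k$ and $B_{ki}$ for row $i$ of $B_k$. For a set $A$ of predictors, $B_{k,A}$ is $B_k$ with the rows outside $A$ set to zero. The predictors are partitioned into known linkage blocks of size $b_0\ge1$, and $\bar A$ denotes the union of the blocks that meet $A$. Put $\ell=\log m$.

The working prior $\Pi$ writes $B_k=Z_k\odot\Theta_k$ and takes
$$
\begin{gathered}
Z_{kir}\mid\pi_i\sim\operatorname{Bernoulli}(\pi_i),\qquad \pi_i\sim\operatorname{Beta}(1/m,1),\\
\Theta_{kir}\sim N(0,1),\qquad \Sigma_k=O_k\operatorname{diag}(\tau_{k1},\dots,\tau_{kq})O_k^\top .
\end{gathered} \tag{3}
$$
The matrices $O_k$ are Haar orthogonal, and the $\tau_{kr}$ have a fixed, positive, continuous density on $(0,\infty)$. All draws are independent except as displayed. Let $\Gamma$ be the set of predictors with some $Z_{kir}=1$.

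This is Option 3 of Yang et al. (2026) with three changes. The Beta parameters have the scaling of the Indian buffet process (Griffiths and Ghahramani, 2011), so only the first inclusion of a predictor is expensive. The slab does not depend on $\Sigma_k$. The eigenvalues do not repel one another as they do under an inverse-Wishart prior, a modification advocated by Berger et al. (2020).

### 2.2 Variational inference

The evidence lower bound is
$$
\mathcal L(Q)=\mathbb E_Q\log(\text{likelihood})-\mathrm{KL}(Q\,\|\,\Pi).
$$
The mean-field family makes all the $\Theta_k$, $\Sigma_k$, $\pi_i$ and $Z_{kir}$ independent. Let $Q^*$ be any member whose bound is within one of the supremum. Every result about $Q^*$ also holds for the exact posterior.

### 2.3 Implementation and variable selection

We screen and then clean, as in Wasserman and Roeder (2009). Put $\eta=(\log q/\ell)^{1/8}$ and set aside $n_0=\lceil\eta^4q\rceil$ observations from each population. On these observations, regress each response on each block by least squares. Set to zero the estimates of absolute value at most $\eta(\ell/q)^{1/2}$, and call the result $\tilde B_k$.

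Compute $Q^*$ from the remaining observations, and define
$$
\hat\Gamma=\{i:Q^*(i\in\bar\Gamma)>1/2\},\qquad \hat B_k=\tilde B_{k,\hat\Gamma}. \tag{4}
$$
The nonzero entries of the $\hat B_k$ are selected. An active predictor is *recovered* if its selected population–response pairs are exactly its active ones.

### 2.4 A polynomial-time algorithm

For a ratio $\gamma>0$, a compactly supported distribution $F$ on $[0,\infty)$ and a polynomial $g$, define
$$
\begin{aligned}
\mathcal D_F(g)&=(1-\gamma)\int g\,dF+\gamma\iint\frac{xg(x)-yg(y)}{x-y}\,dF(x)\,dF(y),\\
\mathcal M_F(g)&=2\mathcal D_F(g)-\int xg(x)^2\,dF(x).
\end{aligned}
$$

**Algorithm 1.** Fix a degree $L$ and start from $\hat\Gamma=\varnothing$. Use the $n_k'=n_k-n_0$ observations that were not set aside. Repeat the following steps until no predictor is added, and return $\hat B_k=\tilde B_{k,\hat\Gamma}$.

1. Form $W_k=Y_k-X_k\tilde B_{k,\hat\Gamma}$ and $R_k=W_k^\top W_k/n_k'$.
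2. Let $\hat g_k$ maximize $\mathcal M_F$ over polynomials of degree at most $L$, where $F$ is the spectral distribution of $R_k$ and $\gamma=q/n_k'$. Put $\Psi_k=W_k\hat g_k(R_k)$.
3. With the convention $0/0=0$, add every $i\notin\hat\Gamma$ for which
$$
\zeta_i=\frac{\sum_kX_{ki}^\top\Psi_k\tilde B_{ki}^\top}{\big(\sum_k\|\Psi_k\tilde B_{ki}^\top\|_2^2\big)^{1/2}}>(2\ell+2\log q)^{1/2}.
$$

Step 2 solves a linear system of size $L+1$. The running time is polynomial in $m$ and $q$.

## 3 Theoretical Properties

**Assumption 1.** The integers $K,J,d,b_0$ are fixed and $q\to\infty$.

- **(A1)** *Dimensions.* We have $n_k/q\to\alpha_k\in(0,\infty)$, $\ell/\log q\to\infty$ and $\ell\log q/q\to0$.
- **(A2)** *Design.* The rows of $X_k$ are independent $N(0,G_k)$. Each $G_k$ is block diagonal, with unit diagonal and eigenvalues at least $c_0>0$.
- **(A3)** *Residual covariance.* We have $\Sigma_k=O_k\Lambda_kO_k^\top$ with $O_k$ Haar orthogonal. The matrix $\Lambda_k$ is deterministic and diagonal, with entries in $[c_0,C_0]$ whose empirical distribution converges to $H_k$.
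- **(A4)** *Effects.* The active set $S$ consists of classes $S_1,\dots,S_J$ of sizes $N_c$, where $N_c\ell/q^2\to\rho_c>0$. Its $N=\sum_cN_c$ members are placed uniformly at random in distinct blocks. Class $c$ has a fixed nonzero template $\beta_c\in\mathbb R^{K\times d}$. Each $i\in S_c$ independently draws $d$ distinct uniform responses $r_1,\dots,r_d$ and $d$ uniform signs $\epsilon_1,\dots,\epsilon_d$, and
$$
B_{kir_j}=\epsilon_j\,\beta_{ckj}\,(\ell/q)^{1/2}.
$$
All other coefficients are zero.

The designs, the matrices $O_k$, the coefficients and the standardized errors are mutually independent. Probabilities refer to all of them.

Condition (A1) allows $q>n_k$ and makes $n_0=o(n_k)$. Condition (A3) expresses the absence of structure in the eigenvectors. An inverse-Wishart prior with scalar scale matrix assigns them the same law. A template in (A4) specifies both the effect sizes and the sharing pattern, across populations and across responses. Class $c$ explains variance
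$$
v_{kc}=\rho_c\sum_j\beta_{ckj}^2
$$
per response in population $k$. For $U\subseteq\{1,\dots,J\}$, write $u_k(U)=\sum_{c\in U}v_{kc}$ and $S_U=\bigcup_{c\in U}S_c$.

### 3.1 The information supplied by one population

Let $F_{k,u}$ be the Marchenko–Pastur law with ratio $\gamma_k=1/\alpha_k$ and population spectrum $H_k$ shifted by $u\ge0$. It is the limiting spectral distribution of a sample covariance matrix from $N(0,\Sigma_k+uI)$. Define
$$
\Phi_k(u)=\sup_{g\ \text{polynomial}}\mathcal M_{F_{k,u}}(g),\qquad
\mathcal C_k(u)=\frac12\int_0^u\Phi_k(t)\,dt. \tag{5}
$$

**Proposition 1.** *Drop the index $k$. Let $\mathfrak s_u(x)$ be the boundary value of the Stieltjes transform of $F_u$, and let $\bar\tau$ be the mean of $H$. Then*
$$
\Phi(u)=\int_{x>0}\frac{\{1-\gamma-2\gamma x\operatorname{Re}\mathfrak s_u(x)\}^2}{x}\,dF_u(x),
$$
*and $\Phi$ is continuous and strictly decreasing. With $\mathcal C^\circ(u)=\frac12\int\log(1+u/\tau)\,dH(\tau)$,*
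$$
\max\Big\{\tfrac12\log(1+u/\bar\tau),\ (1-\gamma)\,\mathcal C^\circ(u)\Big\}\le\mathcal C(u)\le\mathcal C^\circ(u).
$$
*If $u>0$ and $H$ is not a point mass, then $\frac12\log(1+u/\bar\tau)<\mathcal C(u)<\mathcal C^\circ(u)$.*

The quantity $\frac12\log(1+u/\bar\tau)$ is the value for white noise of the same variance, as in (1). The quantity $\mathcal C^\circ$ is the log-determinant that would apply to a known covariance. Thus residual correlation always helps, and not knowing it always has a cost. For $\gamma<1$, the gain over white noise has no upper bound as $H$ varies.

### 3.2 The limit of variable selection

For a set $U$ of classes, regarded as the classes that are missed, define
$$
\mathcal V(U)=\sum_{k=1}^K\alpha_k\,\mathcal C_k\{u_k(U)\}+\sum_{c\notin U}\rho_c. \tag{6}
$$
The first term is the cost of treating the missed predictors as noise. The second is the cost of naming the others.

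Let $U_-$ and $U_+$ be the intersection and the union of all minimizers of $\mathcal V$. Each $\mathcal C_k$ is concave, so $\mathcal V$ is submodular and both sets are themselves minimizers. They coincide except at ties.

**Theorem 1.** *Under Assumption 1, the procedure (4) makes no false selection with probability tending to one. For every $c\notin U_+$, the fraction of $S_c$ that it recovers tends to one in probability. Moreover,*
$$
q^{-1}\|\hat B_k-B_k\|_F^2\le u_k(U_+)+o_p(1).
$$

**Theorem 2.** *Under Assumption 1, let $\hat S$ be any data-dependent set of predictors with $\mathbb E|\hat S|=O(N)$. For every $c\in U_-$,*
$$
\mathbb E|\hat S\cap S_c|/N_c\to0 .
$$
*Every estimator $\check B_k$ satisfies $\liminf q^{-1}\mathbb E\|\check B_k-B_k\|_F^2\ge u_k(U_-)$. These statements remain true if the spectra, the matrices $G_k$ and all nonzero coefficient rows are revealed, so that only the positions of the rows and the matrices $O_k$ are unknown.*

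**Corollary 1.** *If $\mathcal V$ has a unique minimizer $U_*$, then*
$$
\inf_{\hat S}\frac{\mathbb E|\hat S\,\triangle\,S|}{N}\longrightarrow\frac{\sum_{c\in U_*}\rho_c}{\sum_c\rho_c}.
$$
*For $J=1$, the limit is zero if $\rho_1<\sum_k\alpha_k\mathcal C_k(v_{k1})$ and one if $\rho_1>\sum_k\alpha_k\mathcal C_k(v_{k1})$.*

The last statement is (2). In genetic terms, $u_k(U_*)$ is the genetic variance per trait that no method can attribute to specific variants. The procedure (4) uses none of the templates, class sizes or spectra, so adaptation to them has no first-order cost.

The change of Beta parameters in (3) is needed. Let $\mathcal V_k$ be the function (6) for population $k$ alone, defined on the classes with $v_{kc}>0$.

**Proposition 2.** *Suppose that Assumption 1 holds and that each predictor affects at most one response in each population. In (3), replace $\operatorname{Beta}(1/m,1)$ by $\operatorname{Beta}(a,b)$ with $a$ fixed and $b\asymp mq$, as in Yang et al. (2026). If $c$ belongs to every minimizer of $\mathcal V_k$, then*
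$$
N_c^{-1}\sum_{i\in S_c}Q^*\Big(\max_rZ_{kir}=1\Big)\xrightarrow{p}0 .
$$

That calibration therefore misses whatever a separate analysis of population $k$ must miss, even if all populations have the same support.

### 3.3 Polynomial-time selection

Define
$$
w_c(U)=\frac1{2\rho_c}\sum_k\alpha_kv_{kc}\,\Phi_k\{u_k(U)\}.
$$
Starting from $U_0=\{1,\dots,J\}$, put $U_{t+1}=\{c\in U_t:w_c(U_t)\le1\}$. Let $U_{\rm alg}$ be the set at which this recursion stops.

**Theorem 3.** *Suppose that Assumption 1 holds and that $w_c(U_t)\ne1$ for all $t$ and all $c\in U_t$. For every sufficiently large fixed $L$, with probability tending to one, Algorithm 1 recovers every predictor in $S\setminus S_{U_{\rm alg}}$ and selects nothing else. If the equation*
$$
U=\{c:w_c(U)\le1\} \tag{7}
$$
*has only one solution, then $U_{\rm alg}$ is the unique minimizer of $\mathcal V$, and Algorithm 1 attains the limits in Theorem 2.*

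For fixed templates, (7) has a unique solution when all $\rho_c$ are small enough, unless $\sum_{k,j}\alpha_k\Phi_k(0)\beta_{ckj}^2=2$ for some $c$. For $J=1$, the algorithm succeeds when $\rho_1<\frac12\sum_k\alpha_kv_{k1}\Phi_k(v_{k1})$. By strict concavity, this is a strictly smaller region than that of Corollary 1.

## 4 Comparison of Sharing Structures

We evaluate (6) for versions of the three scenarios simulated by Yang et al. (2026). Take two populations with the same sample size $n$ and the same spectrum. In each population, every response has on average $s$ active predictors of equal effect and total variance $v$. Put $\kappa=\lim s\ell/n$. The table gives the value of $\kappa$ below which all but a vanishing fraction of the predictors can be recovered, and above which this is impossible.

| Scenario | Sharing between the populations | Threshold for $\kappa$ |
|---|---|---|
| I | None | $\mathcal C(v)$ |
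| II | A fraction $f\in(0,1)$ of the predictor–response pairs | $\min\Big\{\dfrac{2\mathcal C(v)}{2-f},\ \dfrac{\mathcal C((1-f)v)}{1-f}\Big\}$ |
| III | All predictors, acting on different responses | $2\mathcal C(v)$ |

Scenarios I and III follow at once from (6). Scenario II has one shared class and two private classes. The values of $\mathcal V/\alpha$ are:

- $(2-f)\kappa$ when no class is missed;
- $f\kappa+2\mathcal C((1-f)v)$ when the two private classes are missed;
- $2\mathcal C(fv)+2(1-f)\kappa$ when the shared class is missed;
- $2\mathcal C(v)$ when all classes are missed.

Every other value is an average of two of these. By concavity, the third value exceeds the first whenever the fourth does. This gives the stated threshold.

Scenario I isolates the value of residual correlation, since no support is shared at all. In Scenario II, both terms of the minimum exceed $\mathcal C(v)$. A second population therefore helps to find predictors that are inactive in it, because it helps to remove the shared predictors from the noise. By Proposition 2, the calibration with fixed $a$ and $b\asymp mq$ fails above $\mathcal C(v)$ in all three scenarios.

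## 5 Discussion

We have found the exact limit of variable selection across populations and many responses with unknown residual covariance. With a suitable prior, the mean-field factorization loses nothing relative to this limit.

The results have several restrictions. They assume Gaussian data, Haar eigenvectors and a bounded spectrum. Structured covariance matrices may allow better selection. The condition $\ell/\log q\to\infty$ makes the identity of the affected responses cheap compared with the identity of a predictor, and we have not treated the case in which both costs matter. Theorem 1 concerns the global variational optimum and says nothing about coordinate ascent. When (7) has several solutions, we do not prove that the gap between Theorems 1 and 3 is computationally unavoidable. The results are asymptotic, and we report no numerical experiments.

## Supplementary material

Throughout, $\|\cdot\|$ is the spectral norm and $C$ is a constant that may change from line to line. Note that $N\log q=o(q^2)$ by (A1) and (A4).

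### S1 The entropy of a residual matrix

Fix a population and drop the index $k$. Let $n$ be the number of observations in use, either $n_k$ or $n_k'$, so that $q/n\to\gamma$. For $M\succeq0$, let $W$ be an $n\times q$ matrix whose rows, given $\Sigma$, are independent $N(0,\Sigma+M)$. Let $p_M$ be its density after averaging over the Haar matrix in (A3), and let $h(M)$ be its differential entropy. The score and the information matrix are
$$
\psi_M(W)=-\nabla\log p_M(W)=W\,\mathbb E\{(\Sigma+M)^{-1}\mid W\},\qquad
\mathcal I(M)=n^{-1}\mathbb E(\psi_M^\top\psi_M).
$$
The heat equation and integration by parts give de Bruijn's identity,
$$
\frac d{dt}h(M+t\Delta)=\frac n2\operatorname{tr}\{\Delta\,\mathcal I(M+t\Delta)\}. \tag{S1}
$$
If $M\preceq M'$, a sample $W'$ from $p_{M'}$ is obtained by adding independent noise to $W$, and $\psi_{M'}(W')=\mathbb E\{\psi_M(W)\mid W'\}$. Jensen's inequality gives
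$$
\mathcal I(M')\preceq\mathcal I(M)\preceq c_0^{-1}I. \tag{S2}
$$
By rotation invariance, $\mathcal I(uI)=\phi_q(u)I$ for a scalar $\phi_q(u)$.

**Lemma 1.** *If $0\le u_q\to u$, then $\phi_q(u_q)\to\Phi(u)$. Consequently $\Phi$ is continuous and nonincreasing. If $M_q\succeq0$ and $\|M_q-uI\|\to0$, then $\{h(M_q)-h(0)\}/(nq)\to\mathcal C(u)$.*

*Proof.* Take $M=u_qI$. Put $T=\Sigma+u_qI$, $R=W^\top W/n$, $F=F_u$ and $\langle\cdot\rangle=q^{-1}\operatorname{tr}$. The spectral distribution of $R$ converges to $F$ in probability, and $F$ has no atom in $(0,\infty)$ (Silverstein, 1995; Silverstein and Choi, 1995). The norm $\|R\|$ has bounded moments and is at most $C$ outside an event of exponentially small probability.

*Step 1.* For each fixed polynomial $g$,
$$
\langle T^{-1}Rg(R)\rangle\to\mathcal D_F(g)\quad\text{in }L^1. \tag{S3}
$$
Indeed, the conditional law of the left side does not depend on $O$. By Stein's lemma, its mean is $(nq)^{-1}\mathbb E\operatorname{div}\{Wg(R)\}$. Direct differentiation gives
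$$
\operatorname{div}(WR^l)=(n+l)\operatorname{tr}R^l+\sum_{a+b=l-1}\operatorname{tr}R^{a+1}\operatorname{tr}R^b .
$$
Write $\mu_l$ for the moments of $F$. For $g(x)=x^l$, the mean tends to $(1-\gamma)\mu_l+\gamma\sum_{a+b=l}\mu_a\mu_b=\mathcal D_F(g)$. The variance tends to zero by the Gaussian Poincaré inequality.

*Step 2.* Write $R=V\operatorname{diag}(\lambda)V^\top$ and $\Omega=V^\top T^{-1}V$. Given $W$, the matrix $\Omega$ has density proportional to $\exp(-\frac n2\sum_j\lambda_j\Omega_{jj})$ with respect to a conjugation-invariant measure. Conjugation by sign matrices shows that $\mathbb E(\Omega\mid W)$ is diagonal.

Now pair $\Omega$ with the matrix obtained by exchanging the indices $j$ and $l$. If $\lambda_j\ge\lambda_l$, the member of the pair with $\Omega_{jj}\le\Omega_{ll}$ has at least as much weight as the other. Hence $\mathbb E(\Omega_{jj}\mid W)\le\mathbb E(\Omega_{ll}\mid W)$. It follows that $\mathbb E(T^{-1}\mid W)=\hat g(R)$ for a random nonincreasing function $\hat g$ with values in $[0,c_0^{-1}]$. In particular, $\phi_q(u_q)=\mathbb E\langle R\hat g(R)^2\rangle$.

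Taking conditional expectations in (S3) gives $\langle R\hat g(R)g(R)\rangle\to\mathcal D_F(g)$ in $L^1$. Therefore, for each fixed polynomial $g$,
$$
\langle R\hat g(R)^2\rangle=\mathcal M_F(g)+\langle R\{\hat g(R)-g(R)\}^2\rangle+o_p(1). \tag{S4}
$$
This proves $\liminf\phi_q(u_q)\ge\Phi(u)$.

*Step 3.* Partition $[0,\infty)$ into finitely many intervals, each of mass at most $\varepsilon$ under the atomless measure $x\,dF(x)$. On each interval, replace $\hat g$ by a nearby constant from a grid of mesh $\varepsilon$. The oscillations of $\hat g$ over the intervals sum to at most $c_0^{-1}$. Hence the resulting step function $\check g$ satisfies
$$
\langle R\{\hat g(R)-\check g(R)\}^2\rangle\le C\varepsilon+o_p(1).
$$
There are finitely many possible step functions, and each can be approximated in $L^2(x\,dF)$ by a polynomial. Thus there is a fixed finite set of polynomials such that, for one of them, the middle term in (S4) is at most $C\varepsilon+o_p(1)$. This gives $\langle R\hat g(R)^2\rangle\le\Phi(u)+C\varepsilon+o_p(1)$. The left side is bounded by $c_0^{-2}\langle R\rangle$ and is uniformly integrable, so $\phi_q(u_q)\to\Phi(u)$.

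Convergence along every sequence $u_q\to u$ implies that $\Phi$ is continuous. The remaining statements follow from (S1) and (S2). ∎

**Lemma 2.** *For every $\varepsilon>0$ and $C_1<\infty$ there is $c_\varepsilon>0$ such that, for large $q$ and all $M\succeq0$ with $\|M\|\le C_1$,*
$$
\Pr\{|\log p_M(W)+h(M)|>\varepsilon q^2\}\le e^{-c_\varepsilon q^2}.
$$

*Proof.* Write $W=\Xi(O\Lambda O^\top+M)^{1/2}$, where $\Xi$ is standard Gaussian, and put $f(\Xi,O)=\log p_M(W)$. Since $\|\psi_M(W)\|_F\le\|W\|_F/c_0$, we have $\|\nabla_\Xi f\|_F\le C\|\Xi\|_F$.

Thus $f(\cdot,O)$ is $Cq$-Lipschitz on the ball $\|\Xi\|_F\le2(nq)^{1/2}$, whose complement has probability at most $e^{-q^2/C}$. Its variance is $O(q^2)$ by the Poincaré inequality. Gaussian concentration, applied to a Lipschitz extension from the ball, shows that $f$ is within $\varepsilon q^2/2$ of $\bar f(O)=\mathbb E_\Xi f$ outside an event of the required size.

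The square root is Lipschitz in Frobenius norm on $\{T\succeq c_0I\}$. Hence $\bar f$ has Lipschitz constant at most $C\,\mathbb E(\|\Xi\|_F\|\Xi\|)\le Cq^{3/2}$. We may take $O$ to be Haar on $SO(q)$ without changing the law of $\Sigma$. On this group, a function with Lipschitz constant $L_0$ deviates from its mean by $t$ with probability at most $2\exp\{-qt^2/(CL_0^2)\}$ (Meckes, 2019, Chapter 5). Taking $t=\varepsilon q^2/2$ completes the proof. ∎

### S2 Proof of Proposition 1

Let $H_u$ be the shifted spectrum, and put $\underline{\mathfrak s}(z)=-(1-\gamma)/z+\gamma\mathfrak s_u(z)$. The Marchenko–Pastur equation is
$$
z=-\frac1{\underline{\mathfrak s}}+\gamma\int\frac{\tau}{1+\tau\underline{\mathfrak s}}\,dH_u(\tau).
$$
Its imaginary part gives $\gamma\int|\tau\underline{\mathfrak s}/(1+\tau\underline{\mathfrak s})|^2dH_u\le1$. By Cauchy–Schwarz, $|1+z\underline{\mathfrak s}|\le\gamma^{1/2}$, so $z\mathfrak s_u(z)$ is bounded. The transform extends continuously to $x>0$ (Silverstein and Choi, 1995).

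In $\mathcal D_F(g)$, replace $1/(x-y)$ by $(x-y)/\{(x-y)^2+\varepsilon^2\}$, use antisymmetry, and let $\varepsilon\to0$. The terms involving $g(0)$ cancel because $F\{0\}=(1-1/\gamma)_+$. Dominated convergence gives
$$
\mathcal D_F(g)=\int_{x>0}xg(x)g_*(x)\,dF(x),\qquad g_*(x)=\frac{1-\gamma}{x}-2\gamma\operatorname{Re}\mathfrak s_u(x).
$$
The supremum in (5) is finite by Lemma 1, and polynomials are dense in $L^2(x\,dF)$. Hence the supremum equals $\int xg_*^2\,dF$.

Stam's inequality (Stam, 1959) gives $1/\phi_q(u+t)\ge1/\phi_q(u)+t$. Thus $\Phi$ is strictly decreasing.

Constant polynomials give $\Phi(u)\ge1/\mu_1=1/(\bar\tau+u)$. The polynomial $g_1(x)=x-\mu_2/\mu_1$ is orthogonal to constants in $L^2(x\,dF)$. Since $\mu_2=\int\tau^2dH_u+\gamma\mu_1^2$, it satisfies $\mathcal D_F(g_1)=-\operatorname{Var}(H)/\mu_1$. The inequality is therefore strict unless $H$ is a point mass.

For $\gamma<1$, the support of $F$ is bounded away from zero and $\int x^{-1}dF=(1-\gamma)^{-1}\int\tau^{-1}dH_u$. Approximating $(1-\gamma)/x$ in $C^1$ by polynomials gives $\Phi(u)\ge(1-\gamma)\int\tau^{-1}dH_u$.

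Finally, let $T=\Sigma+uI$ and $\Delta=WT^{-1}-\psi_{uI}(W)$. Then
$$
(nq)^{-1}\mathbb E\|\Delta\|_F^2\to\int\tau^{-1}dH_u-\Phi(u),
$$
so this difference is nonnegative. The matrix $W^\top\psi_{uI}(W)$ is symmetric by Step 2 above. Hence $\|RT^{-1}-T^{-1}R\|_F\le2\|W\|\,\|\Delta\|_F/n$. A calculation in the eigenbasis of $T$ gives
$$
q^{-1}\mathbb E\|RT^{-1}-T^{-1}R\|_F^2\to\gamma\iint\frac{(\tau-\tau')^2}{\tau\tau'}\,dH_u(\tau)\,dH_u(\tau').
$$
Since $\|W\|^2\le Cn$ outside an event of exponentially small probability, the difference is positive unless $H$ is a point mass. Integrating these bounds in $u$ completes the proof. ∎

### S3 Reduction to the classes

For $A\subseteq S$, define
$$
M_k(A)=B_{k,A}^\top B_{k,A},\qquad W_k(A)=Y_k-X_kB_{k,S\setminus A}=E_k+X_kB_{k,A},
$$
$$
\mathsf P(A)=\prod_kp_{k,M_k(A)}\{W_k(A)\},\qquad
\mathcal V_q(A)=q^{-2}\Big[\sum_kh_k\{M_k(A)\}-h_0+\ell\,|S\setminus A|\Big],
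$$
where $h_0=\sum_kh_k(0)$.

Active predictors lie in distinct blocks, and different blocks are independent. This gives the following fact.

**(F)** Given $B$ and all design columns outside $\bar A$, the density of $Y=(Y_1,\dots,Y_K)$ is $\mathsf P(A)$.

Fix an integer $\nu$. Split each class into $\nu$ cells whose sizes differ by at most one, independently of the responses and signs in (A4). For $i\in S_c$, the matrices $B_{ki}^\top B_{ki}$ are independent, have norm at most $C\ell/q$, and have mean $\ell q^{-2}(\sum_j\beta_{ckj}^2)I$. The matrix Bernstein inequality (Tropp, 2012) and $\ell\log q/q\to0$ give
$$
\|M_k(e)-\nu^{-1}v_{kc}I\|\xrightarrow{p}0\quad\text{for every cell }e\subseteq S_c. \tag{S5}
$$
In particular, $\max_A\|M_k(A)\|\le C$ with probability tending to one. Apply Lemma 2 conditionally on $B$ and take a union bound over the $2^N=e^{o(q^2)}$ subsets. We obtain, uniformly in $A\subseteq S$,
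$$
\log\mathsf P(A)-\ell\,|S\setminus A|=-h_0-q^2\mathcal V_q(A)+o_p(q^2). \tag{S6}
$$

Let $\mathcal V_*=\min_U\mathcal V(U)$ and $x_c(A)=|A\cap S_c|/N_c$. Define $\operatorname{dev}(A)$ as the largest of the numbers $x_c(A)$ for $c\notin U_+$ and $1-x_c(A)$ for $c\in U_-$, or zero if there are none.

**Lemma 3.** *For each $U$, $\mathcal V_q(S_U)\to\mathcal V(U)$ in probability. There is $\delta_*>0$ such that, uniformly in $A\subseteq S$,*
$$
\mathcal V_q(A)\ge\mathcal V_*+\delta_*\operatorname{dev}(A)-o_p(1).
$$

*Proof.* The first statement follows from (S5) and Lemma 1.

For the second, order the cells $e_1,e_2,\dots$ so that the fractions $z_j=|A\cap e_j|/|e_j|$ are nonincreasing. Let $u_{kj}$ be the limiting total variance of the first $j$ cells in population $k$. Add the sets $A\cap e_j$ one at a time.

Throughout step $j$, the added covariance is at most $\{u_{kj}+o_p(1)\}I$, by (S5). All rows in a cell have the same norm, so
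$$
\operatorname{tr}M_k(A\cap e_j)=qz_j\{u_{kj}-u_{k,j-1}+o_p(1)\}.
$$
By (S1), (S2) and Lemma 1,
$$
\begin{aligned}
\frac{h_k\{M_k(A)\}-h_k(0)}{q^2}
&\ge\frac{\alpha_k}2\sum_jz_j\Phi_k(u_{kj})(u_{kj}-u_{k,j-1})-o_p(1)\\
&\ge\alpha_k\sum_jz_j\{\mathcal C_k(u_{kj})-\mathcal C_k(u_{k,j-1})\}-C/\nu-o_p(1).
\end{aligned}
$$
The second inequality holds because $\Phi_k$ is bounded and monotone and each increment of $u_{kj}$ is at most $C/\nu$. The errors are uniform in $A$, since there are finitely many orderings.

Let $y_c(t)$ be the fraction of the cells of class $c$ with $z_j>t$. Then $\int_0^1y_c(t)\,dt=x_c(A)+o(1)$. Summation by parts gives
$$
\mathcal V_q(A)\ge\int_0^1\tilde{\mathcal V}\{y(t)\}\,dt-C/\nu-o_p(1),
$$
where
$$
\tilde{\mathcal V}(y)=\sum_k\alpha_k\mathcal C_k\Big(\sum_cy_cv_{kc}\Big)+\sum_c(1-y_c)\rho_c .
$$
This function is concave. Hence $\tilde{\mathcal V}(y)\ge\mathbb E\mathcal V(U)$, where the random set $U$ contains each $c$ with probability $y_c$.

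Choose $\delta_*>0$ so that every nonminimizing set has value at least $\mathcal V_*+\delta_*$. If $c\notin U_+$, no set containing $c$ is a minimizer, so $\tilde{\mathcal V}(y)\ge\mathcal V_*+\delta_*y_c$. If $c\in U_-$, then likewise $\tilde{\mathcal V}(y)\ge\mathcal V_*+\delta_*(1-y_c)$. Integrate in $t$ and let $\nu\to\infty$. ∎

### S4 Bounds on the evidence

Consider any prior $\Pi$ for the Gaussian regression model, with a set $\Gamma$ of included predictors outside which the coefficients vanish. Let $\mathcal Z$ be the integral of the likelihood under $\Pi$. Let $\mathcal Z(A)$ be the same integral restricted to the event $S\setminus\bar\Gamma=A$.

**Lemma 4.** *Suppose that $\Pi(\bar\Gamma\supseteq A)\le(q^C/m)^{|A|}$ for all $A\subseteq S$. Then*
$$
\log\mathcal Z\le-h_0-q^2\mathcal V_*+o_p(q^2). \tag{S7}
$$
*Suppose in addition that, for some minimizer $U$ of $\mathcal V$,*
$$
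\log\mathcal Z\ge\log\mathsf P(S_U)-\ell\,|S\setminus S_U|-o_p(q^2). \tag{S8}
$$
*Then, for each $\varepsilon>0$, the posterior probability of $\{\operatorname{dev}(S\setminus\bar\Gamma)>\varepsilon\}$ is at most $e^{-\delta_*\varepsilon q^2/2}$ with probability tending to one.*

*Proof.* Every likelihood that contributes to $\mathcal Z(A)$ is a probability density in $Y$ and involves no design column in $\bar A$. By (F) and Fubini's theorem,
$$
\mathbb E\{\mathcal Z(A)/\mathsf P(A)\mid B\}\le\Pi(\bar\Gamma\supseteq S\setminus A)\le(q^C/m)^{|S\setminus A|}.
$$
Apply Markov's inequality with the factor $q2^N$ and take a union bound over $A$. Since $N\log q=o(q^2)$, (S6) gives
$$
\log\mathcal Z(A)\le-h_0-q^2\mathcal V_q(A)+o_p(q^2)
$$
uniformly in $A$. Summing over $A$ and using Lemma 3 proves (S7).

By (S6) and Lemma 3, the right side of (S8) equals $-h_0-q^2\mathcal V_*+o_p(q^2)$. Summing only over the sets with $\operatorname{dev}(A)>\varepsilon$ and dividing by $\mathcal Z$ proves the last statement. ∎

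**Lemma 5.** *Take any set of at most $q^4$ predictors that is independent of the reserved observations given the parameters. With probability tending to one, $|\tilde B_{kir}-B_{kir}|\le C\eta|B_{kir}|$ for every $i$ in this set and all $k,r$.*

*Proof.* In the regression of a response on a block, the other blocks and the error form independent Gaussian noise. Its variance is at most $C$ on the event $\|M_k(S)\|\le C$. The Gram matrix of the block is at least $c_0n_0I/2$ except with probability $e^{-n_0/C}$, and $n_0\ge q^{1/2}$ for large $q$.

Given such a Gram matrix, the estimation error exceeds $\eta(\ell/q)^{1/2}$ with probability at most
$$
2\exp(-\eta^6\ell/C)=2\exp\{-\log q/(C\eta^2)\}.
$$
This is smaller than every power of $1/q$. A union bound applies, and all nonzero coefficients have size at least $(\ell/q)^{1/2}/C$. ∎

### S5 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* Under (3), a given pattern of $j$ ones among the $Kq$ indicators of a predictor has probability $m^{-1}\mathrm B(j+1/m,\,Kq-j+1)$, where $\mathrm B$ is the Beta function. For $j=0$, this equals
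$$
\prod_{l=1}^{Kq}\{1+1/(ml)\}^{-1}\ge(eKq)^{-1/m}.
$$
Each predictor is therefore included, independently of the others, with probability at most $\log(eKq)/m$. This verifies the first condition of Lemma 4. For $1\le j\le Kd$, the probability of the pattern is at least $q^{-C}/m$.

Fix a minimizer $U$ and put $A=S_U$. We construct a mean-field distribution $Q^\circ$ as follows.

- The indicators are fixed at the true pattern on $S\setminus A$ and at zero elsewhere. Each $\pi_i$ has its conditional prior law given these indicators.
- Included slab coordinates follow the prior conditioned to lie within $q^{-3}$ of their true values. The other slab coordinates follow the prior.
- Each $\tau_{kr}$ follows the prior conditioned to lie within $1/q$ of $(\Lambda_k)_{rr}+u_k(U)$.
- Independently, $O_k$ has density proportional to $f_k(O)$ with respect to Haar measure. Here $f_k(O)$ is the Gaussian density of $W_k(A)$ with row covariance $O\Lambda_kO^\top+M_k(A)$.

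The first three items contribute at most
$$
\ell\,|S\setminus A|+C(N+q)\log q=\ell\,|S\setminus A|+o(q^2)
$$
to the Kullback–Leibler divergence. Passing from $(O_k,\tau_k)$ to $\Sigma_k$ can only reduce the divergence.

On the support of $Q^\circ$, the residual matrix differs from $W_k(A)$ by $O_p(q^{1/2}Nq^{-3})=o_p(1)$ in Frobenius norm. By (S5), the covariance differs from $O_k\Lambda_kO_k^\top+M_k(A)$ by $o_p(1)$ in spectral norm. Also $\|W_k(A)\|_F=O_p(q)$. The log-likelihood is therefore $\sum_k\log f_k(O_k)+o_p(q^2)$, uniformly on the support.

The choice of the law of $O_k$ gives
$$
\mathbb E_{Q^\circ}\log f_k(O_k)-\mathrm{KL}\{Q^\circ(O_k)\,\|\,\text{Haar}\}=\log p_{k,M_k(A)}\{W_k(A)\}.
$$
Consequently
$$
\log\mathcal Z\ge\mathcal L(Q^\circ)\ge\log\mathsf P(A)-\ell\,|S\setminus A|-o_p(q^2),
$$
which is (S8). Together with (S7), this shows that the divergence of $Q^*$ from the posterior is
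$$
\log\mathcal Z-\mathcal L(Q^*)=o_p(q^2).
$$

The prior probability of $\{|\Gamma|>q^3\}$ is at most $e^{-q^3}$ for large $q$. The Markov argument of Lemma 4, with denominator $\mathsf P(\varnothing)$, shows that its posterior probability is at most $e^{-q^3/2}$ with probability tending to one.

For every event $\mathcal B$,
$$
Q^*(\mathcal B)\le\frac{\mathrm{KL}\{Q^*\,\|\,\Pi(\cdot\mid X,Y)\}+\log2}{-\log\Pi(\mathcal B\mid X,Y)}.
$$
Thus $Q^*\{\operatorname{dev}(S\setminus\bar\Gamma)>\varepsilon\}$ and $Q^*(|\Gamma|>q^3)$ tend to zero in probability.

The first conclusion gives $\sum_{i\in S_c}Q^*(i\notin\bar\Gamma)=o_p(N)$ for $c\notin U_+$. Hence $|S_c\setminus\hat\Gamma|=o_p(N)$. Next, (4) implies $Q^*(|\bar\Gamma|\ge|\hat\Gamma|/4)\ge1/4$. The second conclusion therefore gives $|\hat\Gamma|\le4b_0q^3$ with probability tending to one. Lemma 5, applied to $\hat\Gamma$, yields all three statements of the theorem. ∎

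*Proof of Proposition 2.* Let $S^k$ be the set of predictors active in population $k$, and let $\Gamma_k$ be the set included there. Decompose the evidence according to the sets $A_k=S^k\setminus\bar\Gamma_k$, using $A_k$ in the $k$th factor of $\mathsf P$. Fact (F) remains valid, because the populations have independent designs.

For $j\le K$ we have $\mathbb E\pi_i^j\le Cb^{-j}$. The prior probability that a block is met in $j$ specified populations is therefore at most $(C/m)^j$. Conversely, a given pattern with $j\le K$ ones has probability at least $b^{-j}/C$. The probability that all remaining predictors are excluded is at least $(1-Kqa/b)^m\ge1/C$.

Each predictor now costs $\{1+o(1)\}\ell$ in every population in which it is included. The proofs of Lemma 4 and Theorem 1 apply with $\mathcal V_q$ replaced by the sum of its single-population versions, evaluated at $A_1,\dots,A_K$. Apply Lemma 3 to each summand. For the stated class, $Q^*$ concentrates on configurations in which $A_k$ contains all but a vanishing fraction of $S_c$. ∎

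### S6 Proofs of Theorem 2 and Corollary 1

Reveal the information described in the theorem, with each row labelled by its class. Let $\Pi$ be the resulting conditional law of the parameters under Assumption 1, and use all observations. Then $\Pi(\bar\Gamma\supseteq A)\le(Nb_0/m)^{|A|}$ for $A\subseteq S$.

To verify (S8), fix a minimizer $U$. Let $\iota$ be the positions of the rows in the classes outside $U$. Its prior probability is at least $m^{-|S\setminus S_U|}$, so
$$
\mathcal Z\ge m^{-|S\setminus S_U|}f(Y\mid X,\iota),
$$
where $f$ is the conditional density under $\Pi$. As a function of $Y$, $\mathsf P(S_U)$ is a density determined by $X$, $\iota$ and the revealed information. Hence $\mathbb E\{\mathsf P(S_U)/f(Y\mid X,\iota)\}\le1$, and Markov's inequality proves (S8).

Let $\omega_i$ and $\omega_i^-$ be the posterior probabilities of $i\in\bar S$ and $i\in S_{U_-}$, so that $\omega_i^-\le\omega_i$. Lemma 4 and bounded convergence give
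$$
\mathbb E\sum_i(\omega_i^-)^2\le\mathbb E\sum_i\omega_i^-\omega_i=\mathbb E\sum_{i\in S_{U_-}}\omega_i=o(N). \tag{S9}
$$
By Cauchy–Schwarz,
$$
\mathbb E|\hat S\cap S_{U_-}|=\mathbb E\sum_{i\in\hat S}\omega_i^-\le\{\mathbb E|\hat S|\cdot o(N)\}^{1/2}=o(N).
$$

For estimation, let $a_i$ be the posterior mean of $\|B_{ki}\|_2^2\,1\{i\in S_{U_-}\}$. If $\omega_i\le1/2$, the posterior risk of $\check B_{ki}$ is at least
$$
\tfrac12\|\check B_{ki}\|_2^2-C(\ell/q)^{1/2}\omega_i^-\|\check B_{ki}\|_2+a_i\ \ge\ a_i-C(\ell/q)(\omega_i^-)^2 .
$$
If $\omega_i>1/2$, then $a_i\le C(\ell/q)\omega_i^-\omega_i$. In both cases the posterior risk is at least $a_i-C(\ell/q)\omega_i^-\omega_i$. Summing and using (S9) gives a total risk of at least $qu_k(U_-)-o(q)$. This proves Theorem 2.

For Corollary 1, a selector with risk at most $N$ has $\mathbb E|\hat S|\le2N$, so Theorem 2 gives the lower bound. For the upper bound, use the predictors selected by (4), and return the empty set if there are more than $N$ of them. The loss is then at most $2N$, and Theorem 1 applies. ∎

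### S7 Proof of Theorem 3

Let $\Phi_k^L$ and $w_c^L$ be defined with the supremum in (5) restricted to degree at most $L$. These quantities increase to $\Phi_k$ and $w_c$. Choose $L$ so large that $w_c^L(U_t)-1$ has the same sign as $w_c(U_t)-1$ for all $t$ and all $c\in U_t$.

We show by induction that the list after $t$ rounds is $S\setminus S_{U_t}$, with probability tending to one. At most $J+1$ rounds are involved. It suffices to analyze the statistics computed from this particular list, which does not depend on the main sample.

Work on the event of Lemma 5 for $\bar S$. Put
$$
D_k=B_k-\tilde B_{k,S\setminus S_{U_t}},\qquad T_k=\Sigma_k+D_k^\top D_k,\qquad T_k^\circ=\Sigma_k+u_k(U_t)I .
$$
Each row of $B_k$ has at most $d$ nonzero entries. The rows of $D_k$ that consist of estimation errors therefore contribute at most $Cd\eta^2\operatorname{diag}M_k(S)$ to $D_k^\top D_k$. By (S5), $\|T_k-T_k^\circ\|=o_p(1)$.

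Given the parameters and the reserved observations, $W_k$ has independent $N(0,T_k)$ rows. Thus $W_k=\Xi_kT_k^{1/2}$, where $\Xi_k$ is standard Gaussian and independent of the conditioning variables.

*Inactive predictors.* If $i\in\bar S\setminus S$, all $\tilde B_{ki}$ vanish and $\zeta_i=0$. If $i\notin\bar S$, the columns $X_{ki}$ are standard Gaussian and independent of the $W_k$ and $\tilde B_k$. Then $\zeta_i$ is conditionally standard normal or zero. The probability of adding any such predictor is at most $me^{-\ell-\log q}=1/q$.

*Active predictors.* Let $i\in S_c$ with $c\in U_t$, so that $D_{ki}=B_{ki}$. Gaussian regression gives
$$
X_{ki}=W_kT_k^{-1}B_{ki}^\top+\xi_{ki},
$$
where $\xi_{ki}$ is conditionally independent of the $W_k$ and has independent normal entries of variance at most one. Hence, uniformly over these predictors,
$$
\zeta_i=\frac{\sum_kn_k'\,B_{ki}T_k^{-1}R_k\hat g_k(R_k)\tilde B_{ki}^\top}{\{\sum_kn_k'\,\tilde B_{ki}R_k\hat g_k(R_k)^2\tilde B_{ki}^\top\}^{1/2}}+O_p\{(\log q)^{1/2}\}. \tag{S10}
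$$

Let $R_k^\circ$ be the sample covariance of $\Xi_k(T_k^\circ)^{1/2}$. Then $\|R_k-R_k^\circ\|=o_p(1)$, and the moments of both matrices converge to those of $F=F_{k,u_k(U_t)}$. The form $\int xg^2dF$ is positive definite on polynomials. The coefficients of $\hat g_k$ therefore converge to those of the maximizer $g_k$ of $\mathcal M_F$ of degree at most $L$. This maximizer satisfies
$$
\mathcal D_F(g_k)=\int xg_k^2\,dF=\Phi_k^L\{u_k(U_t)\}.
$$

In (S10), we may replace $(T_k,R_k,\hat g_k,\tilde B_{ki})$ by $(T_k^\circ,R_k^\circ,g_k,B_{ki})$. This changes each quadratic form by $o_p(\|B_{ki}\|_2^2)$, uniformly in $i$.

The matrices $(T_k^\circ)^{-1}R_k^\circ g_k(R_k^\circ)$ and $R_k^\circ g_k(R_k^\circ)^2$ are independent of $B$. Their norms are bounded in probability, and their laws are invariant under orthogonal conjugation. By (S3) and the convergence of moments, both normalized traces tend to $\Phi_k^L\{u_k(U_t)\}$. Concentration on the sphere and a union bound over $S$ show that both quadratic forms equal
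$$
\|B_{ki}\|_2^2\,\big[\Phi_k^L\{u_k(U_t)\}+o_p(1)\big].
$$
Since $\log q=o(\ell)$, we conclude that $\zeta_i/(2\ell)^{1/2}\to w_c^L(U_t)^{1/2}$ in probability, uniformly over $i\in S_c$. Exactly the classes with $w_c(U_t)>1$ are added. This completes the induction, and Lemma 5 shows that every listed predictor is recovered.

It remains to consider (7). The function $w_c$ increases as $U$ shrinks, so $U_{\rm alg}$ solves (7). Let $U$ be a minimizer of $\mathcal V$.

- If $c\in U$, then $\mathcal V(U)\le\mathcal V(U\setminus\{c\})$, and strict concavity gives $w_c(U)<1$.
- If $c\notin U$, then $\mathcal V(U)\le\mathcal V(U\cup\{c\})$, and strict concavity gives $w_c(U)>1$.

Thus every minimizer solves (7). If the solution is unique, it equals $U_{\rm alg}$. ∎
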